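# Zeroth-Order Stochastic Methods for Piecewise Smooth Losses with Near-Optimal Function Query Complexity in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variance-reduced zeroth-order methods find an $\epsilon$-stationary point with $O(nd+d\sqrt n\,\epsilon^{-1})$ function queries for finite sums, and with $O(d\epsilon^{-3/2})$ queries online. Both rates assume that every sample loss is smooth. The black-box attack loss on which these methods are tested is not smooth: it switches among $p$ pieces, where $p$ is the number of classes. We determine what such switching costs in high dimension. For losses with $p$ unknown smooth pieces, we give a method that sees only loss values and attains $p$ times the smooth rates, up to logarithms and an additive term that is only logarithmic in $d$. The best previous bound applicable to this class is $O(d\epsilon^{-2})$. We also prove that every randomized method must pay the factor $p$. Finally, if the black box returns its logits, then $O(nd+(d\sqrt n+n\sqrt d)\epsilon^{-1})$ queries suffice for any known Lipschitz outer loss. This is the smooth finite-sum rate whenever $d\ge n$.

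## 1 Introduction

Zeroth-order methods optimize from function values, and their main cost is the number of values requested. Huang, Gao, Pei and Huang [1] studied this cost for the problem

$$
\min_{x\in\mathbb R^d,\ y_1,\dots,y_m}\ f(x)+\sum_{j=1}^m\psi_j(y_j)\quad\text{s.t.}\quad Ax+\sum_{j=1}^mB_jy_j=c. \tag{1}
$$

The penalties $\psi_j$ are known and convex, and $f(x)=\mathbb E_\xi f(x;\xi)$. In the *finite-sum* setting, $\xi$ is uniform on $[n]$. In the *online* setting, its distribution is unknown and can be sampled. Their SPIDER-type ADMM methods have query bounds $O(nd+d\sqrt n\,\epsilon^{-1})$ and $O(d\epsilon^{-3/2})$ in these settings, where $\epsilon$ bounds the squared stationarity residual.

The application in [1] is a universal perturbation of images $a_i$ with labels $l_i$. For a network with logits $F$, the loss is

$$
f(x;i)=\max\Big\{F_{l_i}(a_i+x)-\max_{j\ne l_i}F_j(a_i+x),\ 0\Big\}. \tag{2}
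$$

This loss falls outside the analysis even when the network is smooth. Its gradient can jump between arbitrarily close points, so the gradient differences used by SPIDER need not be small. Treating (2) as an arbitrary Lipschitz loss gives $O(d\epsilon^{-2})$ queries [7].

However, (2) always equals one of a few smooth functions, namely $0$ and the margins $F_{l_i}-F_j$. We therefore ask:

> Do losses with $p$ smooth pieces admit the smooth query rates, and how does the cost depend on $p$?

The average of $n$ such losses can have $p^n$ pieces, and a loss value does not identify the active piece. Even so, in high dimension the answer is a factor of $p$, up to logarithms.

**Table 1.** Query complexity under Definition 1, with $L,G,\Delta$ fixed and $\delta=\sqrt\epsilon/L$. The finite-sum rows take $n\le\epsilon^{-1}$. The lower bounds hold under the conditions of Theorem 2.

| Type | Sample losses | Oracle | Reference | Queries |
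|---|---|---|---|---|
| Both | Lipschitz | loss | [7] | $O(d\epsilon^{-2})$ |
| Finite-sum | smooth | loss | [1] | $O(nd+d\sqrt n\,\epsilon^{-1})$ |
| Finite-sum | $p$ pieces | loss | **Theorem 1** | $\tilde O(pd\sqrt n\,\epsilon^{-1}+p^2n\epsilon^{-2})$ |
| Finite-sum | $p$ pieces | loss | **Theorem 2** | $\Omega(d\min\{p\sqrt n,n\}\epsilon^{-1})$ |
| Online | smooth | loss | [1] | $O(d\epsilon^{-3/2})$ |
| Online | $p$ pieces | loss | **Theorem 1** | $\tilde O(pd\epsilon^{-3/2}+p^2\epsilon^{-3})$ |
| Online | $p$ pieces | loss | **Theorem 2** | $\Omega(d\min\{p\epsilon^{-3/2},\epsilon^{-2}\})$ |
| Finite-sum | convex $\circ$ smooth | logits | [11], finite differences | $O(nd\epsilon^{-1})$ |
| Finite-sum | Lipschitz $\circ$ smooth | logits | **Theorem 3** | $O(nd+(d\sqrt n+n\sqrt d)\epsilon^{-1})$ |

The **main contributions** are as follows.

1. We give a method, ZO-SPAN, for both settings. It reads a few full sample gradients and uses them to build a subspace that nearly contains the gradient of $f$. All other measurements are directional differences.
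2. We prove that its leading term is optimal up to logarithms, simultaneously in $p,d,n$ and $\epsilon$.
3. We give a simpler variant for black boxes that return logits. It saves a factor $\sqrt{\min\{n,d\}}$ per iteration over the finite-difference prox-linear method.

**Notations.** The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $P_V$ is the orthogonal projection onto a subspace $V$. The notation $\tilde O$ hides logarithmic factors. We set $n=\infty$ in the online setting and write

$$M=\min\{n,\ G^2/\epsilon\},$$

where $G$ is the Lipschitz constant of the losses.

## 2 Related Work

### 2.1 Zeroth-Order Methods

Recursive variance reduction for smooth zeroth-order problems was developed in [2], [3] and extended to problem (1) in [1]. For Lipschitz losses, the usual target is Goldstein stationarity at a radius $\delta$ [4]. After [5], [6], Kornowski and Shamir [7] obtained $O(dG^2\Delta\,\delta^{-1}\epsilon^{-3/2})$ queries for unconstrained problems, in our normalization. Zhang et al. [9] and Xia and Yuan [8] proved matching lower bounds on balls and on $\mathbb R^d$, respectively, in their parameter ranges. An improvement must therefore use more than Lipschitz continuity. Constrained Lipschitz problems are studied in [10].

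### 2.2 Composite and Piecewise Smooth Methods

The prox-linear method [11] and manifold sampling [12] observe an inner smooth map and use a known outer function. Zhang and Sra [13] treat unknown smooth pieces with first-order information. They count the pieces of the whole objective, whereas we count those of a single sample. Zhang and Tang [14] maintain a zeroth-order Jacobian table for smooth components. We know of no earlier bound that exploits the number of pieces per sample from loss values alone.

### 2.3 Sources of the Techniques

Our outer loop uses the online-to-nonconvex conversion of [15] with composite mirror descent [16]. Approximation by the span of sampled rows goes back to [17], and online row sampling to [18]. Our hierarchy of gradients resembles a cover tree [19], and its analysis uses the trace-exponential method [20].

The lower bound uses a hidden chain in the style of [21]. Xia and Yuan [8] couple such a chain to a separate estimation task and treat exact values as linear measurements. We use both ideas. An explicit time coordinate appears in the hard instances of [22], and related first-order bounds for individually smooth finite sums appear in [23]. The new step is to let switching between pieces supply $p$ independent estimation tasks in the time that smoothness allows for one.

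## 3 Faster Zeroth-Order Methods for Piecewise Smooth Losses

### 3.1 Preliminary

We eliminate the auxiliary variables of (1) by setting

$$
\Psi(x)=\inf\Big\{\sum_j\psi_j(y_j):Ax+\sum_jB_jy_j=c\Big\},\qquad \Phi=f+\Psi .
$$

Subproblems involving only known functions use no queries, and we solve them exactly. A query returns an exact value $f(x;\xi)$. A sample that has been drawn may be queried repeatedly.

For a unit vector $e$, define

$$
\hat\partial_ef(z;\xi)=\frac{f(z+\mu e;\xi)-f(z;\xi)}{\mu}.
$$

Let $\hat\nabla f(z;\xi)$ be the vector of the $d$ coordinate differences. It costs $d+1$ queries.

The *distance* between two gradients is much cheaper to estimate. Given points $z_s,z_t$ and independent uniform unit vectors $\omega_{t,1},\dots,\omega_{t,\ell}$, put

$$
D_{t,s}(\xi)=\Big(\frac d\ell\sum_{i=1}^{\ell}\big(\hat\partial_{\omega_{t,i}}f(z_t;\xi)-\hat\partial_{\omega_{t,i}}f(z_s;\xi)\big)^2\Big)^{1/2}. \tag{3}
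$$

A logarithmic value of $\ell$ will suffice.

### 3.2 ZO-SPAN Algorithm

The method has $K$ outer iterations with $N$ steps each. Steps are numbered $t=1,\dots,KN$, and step $t$ estimates the gradient at a point $z_t$. With the constants of Section 4, set

$$
\alpha=\frac{\sqrt\epsilon}{160},\quad \rho=\frac{\delta}{320},\quad q=\Big\lfloor\frac{\alpha}{2L\rho}\Big\rfloor,\quad K=\Big\lceil\frac{2\Delta}{\alpha\rho}\Big\rceil,\quad N=\Big\lceil\frac{G^2}{\alpha^2}\Big\rceil,
$$

$$
\eta=\frac{2\rho}{G\sqrt N},\qquad \nu=\frac{\min\{\rho,\Delta/G\}}{9d}.
$$

Let $J$ be the least positive integer with $4^J\ge\min\{n,G^2/\alpha^2\}$, and put

$$R_j=2^{j+1}\alpha,\qquad b_j=512\cdot4^jJ^2\log(d+1).$$

The parameters $\mu$ and $\ell$ are chosen in Appendix A.1.

**Windows.** For $0\le j\le J$, divide the run into consecutive *level-$j$ windows* of $2^jq$ outer iterations.

**Records.** Fix a sample $\xi$ and a level $j<J$. Step $t$ is a *level-$j$ record* of $\xi$ if both of the following hold:

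- Its level-$j$ window contains fewer than $p$ earlier level-$j$ records of $\xi$.
- Each such earlier record $s$ satisfies $D_{t,s}(\xi)>3R_j$.

Set $r_j(t)=t$ if $t$ is a record. Otherwise, let $r_j(t)$ be the earlier record in the window that minimizes $D_{t,s}(\xi)$, with ties broken by the smallest index. Records are defined for every sample, but are computed only for the samples selected below.

**Increments.** For a level-$(j-1)$ record $t$ of $\xi$, define

$$
e_{j,t}(\xi)=\begin{cases}\hat\nabla f(z_t;\xi)-\hat\nabla f(z_{r_j(t)};\xi),&1\le j<J,\\ \hat\nabla f(z_t;\xi),&j=J.\end{cases}
$$

**Monitors.** At the start of a level-$j$ window with $j\ge1$, and for each $a\in[2p]$, draw a $\mathrm{Poisson}(b_j)$ number of independent samples $\xi$. Each pair $(\xi,a)$ is a *monitor* for that window. If $j=J$ and $n\le4^J$, use all pairs in $[n]\times[2p]$ instead.

A monitor tracks the records of its sample at level $j-1$, and also at level $j$ if $j<J$. At the $a$-th level-$(j-1)$ record in its window, it *fires*: it computes and stores $e_{j,t}(\xi)$. Let $V_t$ be the span of the vectors stored, up to and including step $t$, by monitors of the windows containing $t$.

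> **Algorithm 1: ZO-SPAN**
>
> For $k=0,\dots,K-1$:
>
> 1. Draw monitors for the windows that begin now. Set $u_{kN+1}\in\arg\min_{\|u\|\le\rho}\Psi(x_k+u)$.
> 2. For $t=kN+1,\dots,kN+N$:
>    - Set $z_t=x_k+\vartheta_tu_t+\zeta_t$, with $\vartheta_t$ uniform on $[0,1]$ and $\zeta_t$ uniform on $[-\nu,\nu]^d$.
>    - Draw the directions in (3), and update the monitors and $V_t$.
>    - Draw a fresh sample $\xi_t$. Compute $\sum_e\hat\partial_ef(z_t;\xi_t)\,e$ over an orthonormal basis of $V_t$. Let $v_t$ be its projection onto the ball of radius $G$.
>    - Set $u_t^+=\arg\min_{\|u\|\le\rho}\{\langle v_t,u\rangle+\Psi(x_k+u)+\|u-u_t\|^2/(2\eta)\}$. Within this outer iteration, set $u_{t+1}=u_t^+$.
> 3. Set $x_{k+1}=x_k+u_t$ for a uniformly random step $t$ of this outer iteration.
>
> **Output:** a uniformly random point among $x_0,\dots,x_{K-1}$.

A sample may switch pieces at every step. It still has at most $p$ records per window, because a return to an earlier piece gives a gradient close to one already recorded.

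### 3.3 ZO-SPAN (Logit) Algorithm

Now suppose that $f(x;i)=h_i(F_i(x))$, where $h_i$ is known and one query returns the vector $F_i(x)$. For this algorithm, set

$$\alpha=\sqrt\epsilon/12,\qquad \rho=\alpha/L,\qquad K=\lceil\Delta/(\alpha\rho)\rceil.$$

Let $J\ge0$ be the largest integer with $4^J\le\min\{n,d\}$, and put $b_j=\lceil200\cdot4^j2^{(J-j)/2}\rceil$. All derivatives below are computed by finite differences.

> **Algorithm 2: ZO-SPAN (Logit)**
>
> For $k=0,\dots,K-1$:
>
> 1. If $2^J$ divides $k$, set $W_{k,i}=\nabla F_i(x_k)$ for every $i$.
> 2. Otherwise, let $2^j$ be the largest power of two dividing $k$. Write $k'=k-2^j$ and $E_i=\nabla F_i(x_k)-\nabla F_i(x_{k'})$.
>    - Draw $b_j$ independent pairs $(i,g)$, with $i$ uniform and $g$ standard Gaussian. Let $V$ be the span of the vectors $E_i^\top g$.
>    - Using differences along a basis of $V$, set $W_{k,i}=W_{k',i}+E_iP_V$ for every $i$.
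> 3. Set $x_{k+1}=x_k+u$, where $u$ minimizes $\frac1n\sum_ih_i(F_i(x_k)+W_{k,i}u)+\Psi(x_k+u)$ over $\|u\|\le\rho$.
>
> **Output:** a uniformly random point among $x_0,\dots,x_{K-1}$.

## 4 Theoretical Analysis

This section states the guarantees, and Appendix A proves them. Let $\partial_\delta f(x)$ be the Goldstein subdifferential, that is, the convex hull of the Clarke subgradients of $f$ at points within distance $\delta$ of $x$.

**Definition 1.** A point $x$ is *$(\delta,\epsilon)$-stationary* if there are $g\in\partial_\delta f(x)$, a point $x'$ with $\|x'-x\|\le\delta$, and $s\in\partial\Psi(x')$ such that $\|g+s\|^2\le\epsilon$.

For $\Psi=0$, this is Goldstein stationarity. If $f$ is $L$-smooth and $\delta\le\sqrt\epsilon/L$, it gives $\operatorname{dist}(0,\nabla f(x')+\partial\Psi(x'))^2\le9\epsilon$. This corresponds to the criterion of [1] with the auxiliary and dual variables eliminated.

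**Assumption 1.** The function $\Psi$ is proper, closed and convex, and $\Phi(x_0)-\inf\Phi\le\Delta$.

**Assumption 2.** Each $f(\cdot;\xi)$ is $G$-Lipschitz. There are $p$ functions $\phi_1(\cdot;\xi),\dots,\phi_p(\cdot;\xi)$ with $L$-Lipschitz gradients on $\mathbb R^d$ such that

$$f(x;\xi)\in\{\phi_1(x;\xi),\dots,\phi_p(x;\xi)\}\quad\text{for all }x.$$

The algorithm knows $p,L,G,\Delta$, but neither the pieces nor the rule that selects them. No weak convexity is assumed. Assumption 2 covers (2) whenever the logits are Lipschitz and smooth. It is not useful for ReLU networks, whose logits have very many pieces.

### 4.1 Convergence Analysis of the ZO-SPAN Algorithm

**Theorem 1.** *Let Assumptions 1 and 2 hold, with $\epsilon\le\min\{G^2,L\Delta\}$ and $0<\delta\le\sqrt\epsilon/L$. With probability at least $2/3$, Algorithm 1 returns a $(\delta,\epsilon)$-stationary point within*

$$
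\tilde O\Big(pd\Big(M+\frac{\sqrt M\,L\Delta}{\epsilon}\Big)+\frac{p^2MG^2\Delta}{\delta\epsilon^{3/2}}\Big) \tag{4}
$$

*function queries.*

**Remark 1.** The first term is at most $p$ times the smooth rate in either setting, and it depends on $\delta$ only through logarithms. The second is the bound of [7] with $d$ replaced by $p^2M$. For fixed $L,G,\Delta$, the bound therefore improves on [7] when $d\gg p^2M$ and $p\ll\epsilon^{-1/2}$, ignoring logarithms.

### 4.2 Lower Bound for Loss Queries

**Theorem 2.** *There is an absolute constant $C$ with the following property. Suppose that $p\ge4$, $0<\delta\le\sqrt\epsilon/L$, and*

$$
C\sqrt M\le\frac{L\Delta}{\epsilon}\le\frac{G^2}{\epsilon},\qquad d\ge C\Big(M+\frac{L\Delta}{\epsilon}\log d\Big).
$$

*Consider a randomized algorithm that makes at most $Q$ queries and finds a $(\delta,\epsilon)$-stationary point with probability at least $2/3$ on every instance satisfying Assumptions 1 and 2 with $\Psi=0$. Then*

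$$
Q=\Omega\Big(d\min\{p\sqrt M,\ M\}\frac{L\Delta}{\epsilon}\Big).
$$

**Remark 2.** Suppose in addition that $p\le\sqrt M$ and $d\ge p\sqrt M\,G^2/(L\delta\sqrt\epsilon)$. The two theorems then determine the query complexity:

$$
\tilde\Theta\big(pd\sqrt M\,L\Delta/\epsilon\big).
$$

In the online setting with $p\ge\sqrt M$ and $\delta=\sqrt\epsilon/L$, Theorem 2 matches [7] instead. Thus about $G/\sqrt\epsilon$ pieces already make the problem as hard as general Lipschitz optimization. The lower bound concerns the class in Assumption 2. We do not claim that the hard instances have the particular form (2).

### 4.3 Convergence Analysis of the ZO-SPAN (Logit) Algorithm

**Theorem 3.** *Let Assumption 1 hold and let $\epsilon\le L\Delta$. Suppose that every $h_i$ is $1$-Lipschitz and that*

$$\frac1n\sum_i\|\nabla F_i(x)-\nabla F_i(y)\|_F^2\le L^2\|x-y\|^2\quad\text{for all }x,y.$$

*For sufficiently small $\mu$, Algorithm 2 returns a $(\sqrt\epsilon/L,\epsilon)$-stationary point with probability at least $2/3$. It uses*

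$$
O\big(nd+(d\sqrt n+n\sqrt d)\,L\Delta/\epsilon\big)
$$

*logit queries.*

**Remark 3.** This bound has no logarithms and does not involve $G$. The finite-sum experiments of [1] have $n=400$ and $d\in\{784,3072\}$. These sizes are too small for Remark 2, but they satisfy $d\ge n$. The subproblems of Algorithm 1 are always convex. Those of Algorithm 2 are convex if the $h_i$ are, and may otherwise be computationally hard.

## 5 Conclusions

In high dimension, replacing smooth sample losses by losses with $p$ unknown smooth pieces multiplies the query cost by $p$, up to logarithms, in the range of Remark 2. With logit access, the smooth finite-sum rate is available once $d\ge n$.

These results count exact function values. They do not bound the number of ADMM sweeps needed for the subproblems, and we report no experiments. The optimal complexity in moderate dimension, including the necessity of the last term in (4), remains open.

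## Appendix A: Supplementary Materials

Besides standard concentration and symmetrization inequalities, we use the following consequence of Lieb's concavity theorem.

**Lemma 1** ([20]). *For a fixed symmetric matrix $H$ and independent random symmetric matrices $Z_i$ with finite $\mathbb Ee^{Z_i}$,*

$$\mathbb E\operatorname{tr}\exp\Big(H+\sum_iZ_i\Big)\le\operatorname{tr}\exp\Big(H+\sum_i\log\mathbb Ee^{Z_i}\Big).$$

### A.1 Convergence Analysis of the ZO-SPAN Algorithm

Call $(z,\xi)$ *regular* if $\nabla f(z;\xi)$ exists, equals the gradient at $z$ of some piece, and satisfies

$$
|\hat\partial_ef(z;\xi)-\langle\nabla f(z;\xi),e\rangle|\le\frac{\alpha}{2\sqrt d}\quad\text{for every unit vector }e. \tag{5}
$$

**Lemma 2.** *Fix $\xi$ and let $\mu\le\nu$. If $z$ is uniform on a translate of $[-\nu,\nu]^d$, then $(z,\xi)$ is regular except with probability at most $p^2dG\mu/(L\nu^2)$.*

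*Proof.* Omit $\xi$ from the notation. The gradient of a locally Lipschitz function vanishes almost everywhere on its zero set. Hence, at almost every point, $\nabla f$ equals the gradient of each piece that agrees with $f$ there.

For $\phi=\phi_a-\phi_b$ and a coordinate $i$, consider the event

$$|\phi(z)|\le3G\mu\quad\text{and}\quad|\partial_i\phi(z)|\ge8L\nu.$$

Fix the other coordinates. If the event occurs anywhere on the remaining segment, then $\partial_i\phi$ has constant sign and magnitude at least $4L\nu$ throughout that segment. The event therefore has probability at most $3G\mu/(4L\nu^2)$. Exclude these events for all $a,b,i$.

Let $\phi_a$ be active at $z$. At almost every $z'$ within distance $\mu$ of $z$, an active piece $\phi_b$ satisfies $\nabla\phi_b(z')=\nabla f(z')$, which has norm at most $G$. Thus

$$|\phi_a(z)-\phi_b(z)|\le2G\mu+L\mu^2/2\le3G\mu.$$

Since the events above were excluded,

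$$\|\nabla f(z')-\nabla f(z)\|\le L\mu+8L\nu\sqrt d\le\frac{\alpha}{2\sqrt d}.$$

So $f-\langle\nabla f(z),\cdot\rangle$ is Lipschitz on this ball with constant $\alpha/(2\sqrt d)$, which proves (5). ∎

Write $w_t(\xi)=\nabla f(z_t;\xi)$ and $\hat w_t(\xi)=\hat\nabla f(z_t;\xi)$. Since $z_t$ has a density, Fubini's theorem and dominated convergence give $\nabla f(z_t)=\mathbb E_\xi w_t(\xi)$ almost surely.

Call $\xi$ *good* for a run if every $(z_t,\xi)$ is regular and, for all $s<t$,

$$
\tfrac12\|w_t-w_s\|-\alpha\le D_{t,s}\le2\|w_t-w_s\|+\alpha. \tag{6}
$$

The directions in (3) are drawn after $z_t$. With exact directional derivatives, Bernstein's inequality shows that (3) is within a factor two of $\|w_t-w_s\|$, except with probability $2e^{-\Omega(\ell)}$. At regular points, finite differences change (3) by at most $\alpha$.

Choose $\ell=O(\log(KNG/\alpha))$ with a large enough constant, and choose

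$$\mu\le\min\Big\{\nu,\ \frac{\alpha L\nu^2}{4KNp^2dG^2}\Big\}.$$

A union bound for each fixed $\xi$ then gives

$$
\mathbb E\,\mathbb P_\xi(\xi\text{ is not good})\le\frac{\alpha}{2G}. \tag{7}
$$

**Lemma 3.** *Let $\xi$ be good. For a step $t$, define $t_0=r_0(t)$ and $t_j=r_j(t_{j-1})$ for $1\le j<J$. Then*

$$
\Big\|w_t-\sum_{j=1}^Je_{j,t_{j-1}}\Big\|\le14.5\,\alpha.
$$

*Moreover, $\|e_{j,t_{j-1}}\|\le8R_j$ for $j<J$. This also holds for $j=J$ if $n>4^J$.*

*Proof.* Each $z_t$ lies within $2\rho$ of its outer iterate, and consecutive outer iterates differ by at most $\rho$. The points of a level-$j$ window therefore have diameter at most

$$(2^jq+3)\rho\le R_j/L.$$

If two steps of this window use the same piece, their gradients differ by at most $R_j$. By (6), their estimated distance is at most $3R_j$. Distinct records in the window thus use distinct pieces. If $p$ records already exist, one of them uses the current piece.

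Consequently, every step $s$ that is not a record satisfies $D_{s,r_j(s)}\le3R_j$. For all steps $s$, (6) now gives

$$\|w_s-w_{r_j(s)}\|\le6R_j+2\alpha\le7R_j.$$

By (5), $\|\hat w_s-w_s\|\le\alpha/2$. This proves the increment bound for $j<J$. If $n>4^J$, then $R_J\ge2G$, which proves it for $j=J$.

Finally, the increments telescope to $\hat w_{t_0}$, and $\|w_t-\hat w_{t_0}\|\le7R_0+\alpha/2$. ∎

The next lemma handles the dependence of the path on the monitors. Set

$$X_{j,s}(\xi)=\frac{e_{j,s}(\xi)e_{j,s}(\xi)^\top}{(8R_j)^2}$$

if $s$ is a level-$(j-1)$ record of $\xi$ and $\|e_{j,s}(\xi)\|\le8R_j$. Otherwise set $X_{j,s}(\xi)=0$. Thus $0\preceq X_{j,s}\preceq I$. Write $\bar X_{j,s}=\mathbb E_\xi X_{j,s}(\xi)$.

**Lemma 4.** *Let $\mathcal W$ be a level-$j$ window with Poisson monitors, and let $t\in\mathcal W$. Then*

$$
Z_{j,t}:=\sup_{u\perp V_t,\ \|u\|\le1}\ \sum_{s\in\mathcal W,\ s\le t}u^\top\bar X_{j,s}u
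$$

*satisfies $\mathbb EZ_{j,t}\le2\log(d+1)/b_j$.*

*Proof.* Condition on all random inputs except the monitors of $\mathcal W$. These monitors form a Poisson process of pairs $(\xi,a)$.

Let $\mathcal A_s$ be the set of all pairs for which $s$ is the $a$-th level-$(j-1)$ record of $\xi$ in $\mathcal W$. These sets are disjoint. Monitors affect the path only when they fire. Hence $\mathcal A_s$ and the function $X_{j,s}$ are determined by the monitors lying in earlier sets $\mathcal A_{s'}$.

The restrictions of a Poisson process to a set and to its complement are independent. By induction on $s$, the process outside the earlier sets is therefore conditionally Poisson with its original intensity. In particular,

$$Y_s=\sum_{(\xi,a)\text{ firing at }s}X_{j,s}(\xi)$$

is conditionally a compound Poisson matrix with rate $b_j$ and summand $X_{j,s}(\xi)$.

Split $Y_s$ in distribution into $h$ independent compound Poisson matrices $Y^{(i)}$ of rate $b_j/h$. Conditionally on the past,

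$$
\mathbb Ee^{-Y^{(i)}}=I+\frac{b_j}{h}\mathbb E_\xi\big(e^{-X_{j,s}(\xi)}-I\big)+O(h^{-2}).
$$

Apply Lemma 1 and let $h\to\infty$. Since $e^{-X}-I\preceq-X/2$ for $0\preceq X\preceq I$, every matrix $H$ determined by the past satisfies

$$
\mathbb E\big[\operatorname{tr}\exp\big(H+\tfrac{b_j}2\bar X_{j,s}-Y_s\big)\mid\text{past}\big]\le\operatorname{tr}e^H.
$$

Iteration gives $\mathbb E\operatorname{tr}e^{H_t}\le d$, where $H_t=\sum_{s\in\mathcal W,\,s\le t}(\frac{b_j}2\bar X_{j,s}-Y_s)$.

For $u\perp V_t$, every term $u^\top Y_su$ vanishes. Thus $\exp(b_jZ_{j,t}/2)\le1+\operatorname{tr}e^{H_t}$, and Jensen's inequality finishes the proof. ∎

**Lemma 5.** *Let $\mathbb E_t$ denote expectation conditional on everything preceding the draw of $\xi_t$. Then*

$$\mathbb E\|\mathbb E_tv_t-\nabla f(z_t)\|\le17\alpha.$$

*Proof.* Regard $v_t$ as a function of the sample $\xi$. For good $\xi$, (5) gives $\|v_t(\xi)-P_{V_t}w_t(\xi)\|\le\alpha/2$. For other samples, $\|v_t(\xi)-w_t(\xi)\|\le2G$.

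In Lemma 3, $t_{j-1}$ is a level-$(j-1)$ record that lies in the current level-$j$ window and is at most $t$. For a level with Poisson monitors and a unit vector $u\perp V_t$, Cauchy–Schwarz therefore gives

$$
\mathbb E_\xi\big[\mathbf 1_{\rm good}\,|\langle e_{j,t_{j-1}},u\rangle|\big]\le8R_j\sqrt{Z_{j,t}}.
$$

If the top level uses all pairs, its increments belong to $V_t$ and contribute zero. Summing over the remaining levels,

$$
\|\mathbb E_tv_t-\nabla f(z_t)\|\le15\alpha+\sum_j8R_j\sqrt{Z_{j,t}}+2G\,\mathbb P_\xi(\xi\text{ is not good}).
$$

By Lemma 4, each summand has expectation at most $\alpha/J$. By (7), the last term has expectation at most $\alpha$. ∎

**Proof of Theorem 1.** Fix an outer iteration $k$. Sums over $t$ below run over its $N$ steps.

*Regret.* For $\|u\|\le\rho$, optimality of $u_t^+$ and Young's inequality give

$$
\langle v_t,u_t-u\rangle+\Psi(x_k+u_t^+)-\Psi(x_k+u)\le\frac{\|u-u_t\|^2-\|u-u_t^+\|^2}{2\eta}+\frac{\eta G^2}{2}.
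$$

The first $u_t$ minimizes $\Psi(x_k+\cdot)$ on the ball, so $\sum_t\Psi(x_k+u_t)\le\sum_t\Psi(x_k+u_t^+)$. With $\bar v=\frac1N\sum_tv_t$, we obtain

$$
\frac1N\sum_t\big(\langle v_t,u_t\rangle+\Psi(x_k+u_t)\big)\le\min_{\|u\|\le\rho}\{\langle\bar v,u\rangle+\Psi(x_k+u)\}+2\alpha\rho. \tag{8}
$$

*Descent.* Define $\bar g_k=\frac1N\sum_t\nabla f(z_t)\in\partial_\delta f(x_k)$ and

$$
\chi_k=\frac1\rho\max_{\|u\|\le\rho}\{\Psi(x_k)-\Psi(x_k+u)-\langle\bar g_k,u\rangle\}\ge0.
$$

Lemma 5 and orthogonality of martingale differences give

$$\mathbb E\|\bar v-\bar g_k\|\le17\alpha+G/\sqrt N\le18\alpha.$$

Let $f_\nu(x)=\mathbb Ef(x+\zeta)$, with $\zeta$ uniform on $[-\nu,\nu]^d$, and let $\Phi_\nu=f_\nu+\Psi$. Integration over $\vartheta_t$ and $\zeta_t$ shows that

$$\mathbb E\langle\nabla f(z_t),u_t\rangle=\mathbb E[f_\nu(x_k+u_t)-f_\nu(x_k)].$$

Replacing $\nabla f(z_t)$ by $v_t$ on the left changes it by at most $17\alpha\rho$. Together with (8), this yields

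$$
\mathbb E[\Phi_\nu(x_{k+1})-\Phi_\nu(x_k)]\le37\alpha\rho-\rho\,\mathbb E\chi_k.
$$

Since $|f_\nu-f|\le G\sqrt d\,\nu\le\Delta/2$, summing over $k$ gives $\frac1K\sum_k\mathbb E\chi_k\le38\alpha$. By Markov's inequality, the output index satisfies $\chi_k<\sqrt\epsilon$ with probability at least $3/4$.

In that event, consider the convex function

$$u\mapsto\Psi(x_k+u)+\langle\bar g_k,u\rangle+\sqrt\epsilon\|u\|.$$

Its value everywhere on $\|u\|=\rho$ exceeds its value at zero. It therefore has an interior minimizer $u$, at which $\operatorname{dist}(0,\bar g_k+\partial\Psi(x_k+u))\le\sqrt\epsilon$. So $x_k$ is $(\delta,\epsilon)$-stationary.

*Query count.* A level-$j$ window has $\tilde O(p4^j)$ monitors in expectation. Each fires at most once, at a cost of $O(d)$ queries. There are at most $1+K/(2^jq)$ such windows. Also, $K/q\le1+8L\Delta/\alpha^2$ and $4^J=O(M)$. The expected cost of all firings is thus

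$$
\tilde O\Big(pd\sum_{j=1}^J\Big(4^j+2^j\frac{L\Delta}{\epsilon}\Big)\Big)=\tilde O\Big(pd\Big(M+\frac{\sqrt M L\Delta}{\epsilon}\Big)\Big).
$$

At each step, a monitor compares with at most $2p$ records, using $O(p\ell)$ queries. The dimension of $V_t$ is at most the number of current monitors. The remaining expected cost is therefore $\tilde O(p^2M)$ per step, over $KN=O(G^2\Delta/(\delta\epsilon^{3/2}))$ steps.

Stopping at twelve times the bound on the expected cost loses probability at most $1/12$. This proves (4). ∎

### A.2 Lower Bound for Loss Queries

We first construct a normalized instance with $n$ components and $T$ stages. Write

$$x=(t,z,w_1,\dots,w_T),\qquad t\in\mathbb R,\quad z\in\mathbb R^{d_1},\quad w_j\in\mathbb R^{d_2},$$

where $d_1\ge n$, and start at $x_0=0$. Stage $j$ will reveal a hidden vector $v_j$ only after $z$ comes close to a second hidden vector $u_j$.

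**Random data.** Draw independent uniform unit vectors $v_j\in\mathbb R^{d_2}$. Draw independent matrices $U_j\in\mathbb R^{n\times d_1}$ with i.i.d. $\mathcal N(0,n/d_1)$ entries and rows $g_{ij}$. Put

$$u_j=\frac1n\sum_ig_{ij}\sim\mathcal N(0,I/d_1).$$

Call the data *typical* if $\|U_j\|\le3\sqrt n$ and $0.9\le\|u_j\|\le1.1$ for all $j$. By Gaussian concentration, this has probability at least $1-3Te^{-\Omega(d_1)}$. Set $g_{ij}=0$ for integers $j\notin[T]$.

**Fixed functions.** We use the following functions, whose first and second derivatives have dimension-free bounds.

- $\beta(y)\in[0,1]$ is smooth and nonincreasing in $\|y\|$. It equals $1$ for $\|y\|\le1/4$ and $0$ for $\|y\|\ge1/2$.
- $\sigma$ is a smooth nondecreasing function that equals $0$ on $(-\infty,-1/4]$ and $1$ on $[1/4,\infty)$. Put $S(t)=\int_{-\infty}^t(\sigma(s)-\sigma(s-1))\,ds\in[0,1]$.
- $\varphi(w)=\sqrt{1+\|w\|^2}$.
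- $H$ is the Huber function with $H(0)=0$ whose gradient is the projection onto the ball of radius $10$.
- $\Pi_0:\mathbb R^{d_1}\to\mathbb R^{d_1}$ is a smooth, radial, $1$-Lipschitz map. It is the identity for $\|z\|\le11$ and has norm at most $12$. Put $\Pi(z)=p\,\Pi_0(z/p)$.
- $a(t)=4000\cos^2(\pi t)$.

**The instance.** Let $\beta_j=\beta(w_j-v_j)$ for $j\in[T]$, with $\beta_0=1$ and $\beta_{T+1}=0$. Define

$$
\theta_j=\beta(2(w_j-v_j)),\qquad \mathcal D_j=1+\varphi(w_j)-\varphi(w_j-v_j)\in[0,2],
$$

$$
\gamma_j=1-(1-\beta_j)(1-\beta_{j+1})\big(1-\beta_{j-1}\,\beta(t-j)\,\beta(z-u_j)\big).
$$

With $C_1=2\operatorname{Lip}(\beta)+\operatorname{Lip}(a)+1$, set

$$
\Gamma(x)=H(z)+\sum_{j=1}^T\big(\varphi(w_j)-\gamma_j\mathcal D_j\big)+C_1\Big(\int_0^t(2\sigma(s-1)-1)\,ds-2\sum_{j=1}^T\theta_jS(t-j)\Big).
$$

Let $j(t)$ be an integer nearest to $t$, and let $\operatorname{clip}_a$ be the projection onto $[-a,a]$. The losses are

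$$
f_i(x)=\Gamma(x)-\operatorname{clip}_{a(t)}\langle g_{i,j(t)},\Pi(z)\rangle. \tag{9}
$$

They are continuous because $a$ vanishes at half-integers. Write their average as $f=\Gamma+\Lambda$.

**Lemma 6.** *Let $\kappa=1+\sqrt n/p$. For typical data and an absolute constant $C_2$, each $f_i$ is $C_2\sqrt{n+T}$-Lipschitz and has $p$ pieces that are $C_2\kappa$-smooth. Moreover, $\Gamma$ is $C_2$-smooth and $f(0)-\inf f\le C_2T$.*

*Proof.* Each summand of $\Gamma$ has bounded first and second derivatives. Each block $w_j$ occurs in $O(1)$ summands. At any point, only $O(1)$ summands have nonzero derivatives in $(t,z)$. Thus $\Gamma$ is $O(1)$-smooth and $O(\sqrt T)$-Lipschitz.

Each summand is bounded below and is $O(1)$ at the origin, and $|\Lambda|\le4000$. This gives the gap bound. The clipped term in (9) is $O(\sqrt n)$-Lipschitz.

Let $p'=p-2\ge2$. Two of the pieces are $\Gamma\pm a(t)$. The others, one for each residue $r$ modulo $p'$, are

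$$
\Gamma(x)-\sum_{j\equiv r\ (\mathrm{mod}\ p')}\beta\Big(\frac{t-j}{p'}\Big)\langle g_{ij},\Pi(z)\rangle.
$$

At most one cutoff in this sum is nonzero at any $t$, and the $j$-th equals $1$ when $|t-j|\le1/2$. Hence $f_i$ always agrees with one of these $p$ pieces.

Finally, $\|g_{ij}\|\le3\sqrt n$, $\|\Pi\|=O(p)$, $\|\nabla\Pi\|\le1$ and $\|\nabla^2\Pi\|=O(1/p)$. The Hessian of the sum therefore has norm $O(\sqrt n/p)$. ∎

**Lemma 7.** *There is an absolute $c_0>0$ such that, for typical data, every $(c_0,c_0^2)$-stationary point satisfies $\|w_T-v_T\|<1/2$.*

*Proof.* Take $c_0\le1/24$ small enough. Since $\Gamma$ is $C_2$-smooth, stationarity gives a vector $\lambda\in\partial_{c_0}\Lambda(x)$ with

$$\|\nabla\Gamma(x)+\lambda\|\le0.1. \tag{10}$$

Here $\lambda_{w_j}=0$, $|\lambda_t|\le\operatorname{Lip}(a)$ and $\|\lambda_z\|\le3$. The last bound holds because $\|\frac1nU_j^\top s\|\le3$ for every $s\in[0,1]^n$.

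*Step 1: the variables $w_j$.* The function $\Gamma$ is nonincreasing in $\beta_j$ and $\theta_j$. Moving $w_j$ radially away from $v_j$ does not increase either of them. If $\gamma_j=1$, the derivative of $\Gamma$ in this direction is consequently at least

$$\frac{\|w_j-v_j\|}{\varphi(w_j-v_j)}.$$

By (10), $\|w_j-v_j\|\le1/8$. Thus

$$\gamma_j=1\ \Longrightarrow\ \theta_j=1. \tag{11}$$

If $\theta_j>0$, then $\beta_j=1$. This gives $\gamma_j=1$, and also $\gamma_{j-1}=1$ when $j>1$. By (11), the sequence $(\theta_j)$ consists of ones followed by zeros.

Suppose that it contains a zero, and let $j$ be the first such index. Then $\beta_{j-1}=1$.

*Step 2: the variable $t$.* The $t$-derivative of the last term of $\Gamma$ telescopes to $C_1(2\sigma(t-j)-1)$. All other contributions to the $t$-coordinate in (10) have total magnitude at most $C_1-1$. Hence $|t-j|<1/4$.

*Step 3: the variable $z$.* For this $t$, only $H$ and $\gamma_j$ contribute to $\nabla_z\Gamma$. Suppose that $z\ne u_j$, and put $e=(z-u_j)/\|z-u_j\|$. The contribution through $\gamma_j$ to the derivative along $e$ is nonnegative.

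If $\|z\|\ge10$, then $\langle\nabla H(z),e\rangle\ge8$, which contradicts (10). So $\|z\|<10$ and $\nabla H(z)=z$.

Every point $(t',z')$ within $2c_0$ of $(t,z)$ has $a(t')\ge1000$ and $\|z'\|\le11$. The set $I$ of clipped indices at such a point satisfies

$$\sqrt{|I|}\le\frac{\|U_jz'\|}{1000}\le0.033\sqrt n.$$

Almost everywhere in this neighborhood,

$$\|\nabla_z\Lambda+u_j\|=\Big\|\frac1n\sum_{i\in I}g_{ij}\Big\|\le3\sqrt{|I|/n}\le0.1.$$

The same bound holds for $\|\lambda_z+u_j\|$. Testing (10) along $e$ gives $\|z-u_j\|\le0.2$.

We have shown that $\beta_{j-1}=\beta(t-j)=\beta(z-u_j)=1$. Hence $\gamma_j=1$, which contradicts (11). So $\theta_T=1$. ∎

**Lemma 8.** *Let $Q_0=nd_1/1000$ and fix $j\in[T]$. For an algorithm with at most $Q$ queries, let $Q_j$ count the queries with $j(t)=j$. The probability that the data are typical, $Q_j\le Q_0$, and the output satisfies $\|w_T-v_T\|<1/2$ is at most*

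$$0.1+(Q+1)\big(e^{-d_1/200}+Te^{-3d_2/8}\big).$$

*Proof.* Call a point *revealing* if $\|z-u_j\|<1/2$, or if $\|w_l-v_l\|<1/2$ for some $l\ge j$.

Form a truncated instance by setting $\beta_l=\theta_l=\gamma_l=0$ for all $l\ge j$. It agrees with (9) at every point that is not revealing. The two runs therefore coincide until the first revealing query or output. It suffices to bound the probability that, on typical data, the truncated run produces such a point after at most $Q_0$ answered queries of stage $j$.

Condition on the algorithm's seed, on the matrices $U_l$ with $l\ne j$, and on the vectors $v_l$ with $l<j$.

The truncated run is independent of $v_j,\dots,v_T$. The inequality $\|w_l-v_l\|<1/2$ requires $\langle v_l,w_l/\|w_l\|\rangle\ge\sqrt3/2$. For each point and each $l\ge j$, this has probability at most $e^{-3d_2/8}$.

A truncated answer depends on $U_j$ only for queries of stage $j$, and then only through one number $\langle g_{ij},\Pi(z)\rangle$. Reveal that number in full. Given these adaptive linear measurements, $u_j$ is Gaussian with some mean $\bar u$ and covariance at most $I/d_1$.

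Orthogonalize each measurement against the earlier measurements of the same row. A nonredundant measurement changes $\bar u$ by $\frac1n\zeta e$, where $e$ is a unit vector and $\zeta$ is conditionally $\mathcal N(0,n/d_1)$. Thus $\bar u$ is a martingale starting at zero, and each measurement adds at most $1/(nd_1)$ to $\mathbb E\|\bar u\|^2$. By Doob's inequality, $\|\bar u\|\le0.1$ throughout the first $Q_0$ measurements, except with probability $0.1$.

While this holds, a chosen $z\ne0$ satisfies $\langle u_j,z/\|z\|\rangle>0.2$ with conditional probability at most $e^{-d_1/200}$. On typical data, $\|z-u_j\|<1/2$ implies that inequality. A union bound over the queries and the output finishes the proof. ∎

**Proof of Theorem 2.** For a small absolute constant $c_1$, take

$$
n_0=\min\{n,\lfloor c_1G^2/\epsilon\rfloor\},\qquad\kappa=1+\frac{\sqrt{n_0}}p,\qquad T=\Big\lfloor\frac{c_1L\Delta}{\kappa\epsilon}\Big\rfloor,
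$$

$$d_2=\lceil20\log d\rceil,\qquad d_1=d-1-Td_2.$$

For large $C$, the hypotheses give $n_0=\Theta(M)$, $T\ge1$ and $d_1\ge\max\{d/2,n_0\}$. Use the construction with $n_0$ components.

If $n_0<n<\infty$, repeat each component $\lfloor n/n_0\rfloor$ times and let the remaining components equal $\Gamma$. Multiply the clipped terms by $n/(n_0\lfloor n/n_0\rfloor)\in[1,2]$. This preserves the average and Lemma 8, and at most doubles $C_2$. In the online setting, use the uniform distribution on $[n_0]$. Allowing the algorithm to choose indices only strengthens it.

Rescale each loss to $\tau s\,f_i(x/s)$, where

$$\tau=\sqrt\epsilon/c_0,\qquad s=C_2\kappa\tau/L,$$

and take $C_2\ge1$. For typical data, the pieces are then $L$-smooth. For small $c_1$, the Lipschitz constant is at most $\tau C_2\sqrt{n_0+T}\le G$, and the gap is at most $\tau sC_2T\le\Delta$. Since $\delta/s\le c_0$, a $(\delta,\epsilon)$-stationary point gives a $(c_0,c_0^2)$-stationary point of the normalized instance.

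We may assume $Q\le Tn_0d_1\le d^3$, since otherwise the claim holds. For large $C$, the data are typical with probability at least $0.99$, and the bound in Lemma 8 is at most $0.11$. By Lemma 7 and the assumed success probability,

$$\mathbb P(Q_j>n_0d_1/1000)\ge\tfrac23(0.99)-0.11>\tfrac12$$

for every $j$. Therefore

$$
Q\ge\sum_{j=1}^T\mathbb EQ_j\ge\frac{Tn_0d_1}{2000}=\Omega\Big(d\min\{p\sqrt M,M\}\frac{L\Delta}{\epsilon}\Big).\qquad∎
$$

### A.3 Convergence Analysis of the ZO-SPAN (Logit) Algorithm

For a family of matrices $E=(E_i)_{i\in[n]}$, define the norm

$$\|E\|_\diamond=\sup_{\|u\|\le1}\frac1n\sum_i\|E_iu\|.$$

**Lemma 9.** *Suppose that $\frac1n\sum_i\|E_i\|_F^2\le R^2$. Let $V$ be spanned by $b$ independent copies of $y=E_i^\top g$, with $i$ uniform and $g$ standard Gaussian. Then*

$$\mathbb E\|E(I-P_V)\|_\diamond\le R\sqrt{2\pi/b}.$$

*Proof.* We have $\mathbb E\|y\|^2\le R^2$ and

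$$\mathbb E|\langle y,u\rangle|=\sqrt{2/\pi}\,\frac1n\sum_i\|E_iu\|.$$

Symmetrization and the contraction inequality, with independent random signs $\varepsilon_s$, give

$$
\mathbb E\sup_{\|u\|\le1}\Big(\mathbb E|\langle y,u\rangle|-\frac1b\sum_{s=1}^b|\langle y_s,u\rangle|\Big)\le\frac2b\,\mathbb E\Big\|\sum_s\varepsilon_sy_s\Big\|\le\frac{2R}{\sqrt b}.
$$

For $u\perp V$, the empirical sum is zero, which proves the claim. ∎

**Proof of Theorem 3.** First suppose that derivatives are exact. In a level-$j$ update, $\|x_k-x_{k'}\|\le2^j\rho$. Lemma 9 applies conditionally with $R=2^j\alpha$, and

$$W_k-\nabla F(x_k)=W_{k'}-\nabla F(x_{k'})-E(I-P_V).$$

Repeating the map $k\mapsto k'$ reaches a multiple of $2^J$ and uses each level at most once. Hence

$$
\mathbb E\|W_k-\nabla F(x_k)\|_\diamond\le\alpha\sqrt{\frac{2\pi}{200}}\sum_{l\ge1}2^{-l/4}<0.95\alpha.
$$

With finite differences, apply Lemma 9 to the differences of the coordinate estimates. Each estimated Jacobian, or its restriction to a subspace, has root-mean-square Frobenius error at most $\sqrt d\,L\mu$. The displayed bound therefore increases by $O((J+1)\sqrt d\,L\mu)$. Choose $\mu$ so that the total is at most $\alpha$.

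On the ball of radius $\rho$, the model in Algorithm 2 differs from $\Phi(x_k+u)$ by at most

$$\rho\|W_k-\nabla F(x_k)\|_\diamond+L\rho^2/2.$$

Define $\chi_k=\rho^{-1}\big(\Phi(x_k)-\min_{\|u\|\le\rho}\Phi(x_k+u)\big)$. Then

$$\rho\,\mathbb E\chi_k\le\mathbb E[\Phi(x_k)-\Phi(x_{k+1})]+3\alpha\rho.$$

The average of $\mathbb E\chi_k$ is thus at most $4\alpha=\sqrt\epsilon/3$. With probability at least $2/3$, the output index satisfies $\chi_k<\sqrt\epsilon$.

In that event, $\Phi(x_k+u)+\sqrt\epsilon\|u\|$ attains its minimum over the ball at an interior point $u$. At $x'=x_k+u$, the first-order condition gives

$$\operatorname{dist}(0,\partial f(x')+\partial\Psi(x'))\le\sqrt\epsilon,$$

which proves stationarity.

Full updates cost $O(nd(1+K/2^J))$ queries. A level-$j$ update costs $O(b_j(d+n))$ queries and occurs at most $K/2^j$ times. Together with the values $F_i(x_k)$, these updates cost $O(K(n+d)2^J)$ queries. Substituting $2^J=\Theta(\sqrt{\min\{n,d\}})$ and $K=O(L\Delta/\epsilon)$ completes the proof. ∎
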